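\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\LARGE\bf The Bit Cost of Feasibility in Quantized Distributed\\ Online Projection-free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies quantizers whose outputs stay in a convex constraint set, as is required when agents average quantized states and cannot project. Unless the set is a polytope, such a quantizer must be biased. We prove that every compact convex subset of $\R^d$ has a feasible quantizer whose mean is a contraction of the input by a factor $\theta$ and whose rate is $\frac12\log_2\frac1{1-\theta}+o(1)$ bits per coordinate as $d\to\infty$. For every $\theta$, this is optimal within half a bit per coordinate and within a constant factor. It halves the exponent, or removes the factor $e^{O(d)}$, in the known bounds for approximating a general convex body by a polytope. For symmetric sets, the same rate also gives the smallest worst-case variance available to an unconstrained quantizer, so feasibility costs no additional rate. Finally, we obtain a distributed online projection-free algorithm with sublinear dynamic regret in which every message has a fixed length and every decision is feasible.
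\end{abstract}

\section{INTRODUCTION}
Distributed online optimization is limited both by local computation and by the channels between agents. Projection-free methods address the first limit by calling a linear oracle \cite{hazan,zhang17}. Their decisions are feasible because they are convex combinations of feasible points. Random quantizers address the second limit by sending an unbiased rounded version of each vector \cite{koloskova,yuan}.

These two devices conflict, because rounding may leave the constraint set $X$. Zhang \emph{et al.} \cite{source} combined them and established a dynamic regret bound over time-varying networks. In their algorithm, an agent sends its exact state whenever the rounded state is infeasible. Such a message has no finite length, and the rule introduces a bias. For example, if $X=[0.1,1]$ and $0.5$ is rounded to $0$ or $1$, the transmitted value has mean $0.75$. Some bias is unavoidable, since an unbiased feasible quantizer must reproduce every extreme point exactly. The question left open is how many bits it takes to keep the bias and the variance small while staying in an arbitrary convex set.

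Without the constraint, the trade-off between bits and variance is well understood \cite{safaryan,vqsgd,ratq}. As observed in \cite{vqsgd}, the possible means of a quantizer form the convex hull of its codebook. Our question therefore contains a classical one: how many vertices does a polytope $P$ need if
\begin{equation}\label{sandwich}
c+\theta(X-c)\subseteq P\subseteq X
\end{equation}
for some center $c$? Write $\delta=1-\theta$. In fixed dimension, the answer is of order $\delta^{-(d-1)/2}$ \cite{bi}. Barvinok \cite{barvinok} made the dependence on $d$ explicit for symmetric sets. For general sets, Nasz\'odi \cite{naszodi} obtained $\delta^{-d}$ up to lower-order factors. Nasz\'odi, Nazarov and Ryabogin \cite{nnr} obtained $e^{O(d)}\delta^{-(d-1)/2}$ for $\delta<1/2$. To our knowledge, the best available rate for general sets is thus
\[
\min\{\log_2(1/\delta),\ \tfrac12\log_2(1/\delta)+O(1)\}
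\]
bits per coordinate.

The contributions of this paper are three-fold. Firstly, we prove that $\frac12\log_2(1/\delta)+o(1)$ bits per coordinate suffice for every convex set and every $\theta$, with mean square error $\mathcal O(\delta)$. The proof uses no volume estimates. It rests on a second-order optimality condition for a R\'enyi divergence and a count of negative eigenvalues. Secondly, we determine the optimal rate exactly for symmetric sets under a variance constraint, and we give lower bounds for general sets and for decoders that rely on a linear oracle. Thirdly, we recover the dynamic regret bound of \cite{source} with no real-valued messages. Our codebooks are shown to exist; we do not give an efficient procedure for computing them.

Section II formulates the problem. Section III constructs the quantizers and analyzes the algorithm. Section IV gives the worst-case examples, and Section V concludes.

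\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm, and $\mathbb B_R^d$ is the ball of radius $R$ about the origin of $\R^d$, with $d\ge2$. We write $[u]_+=\max\{u,0\}$. For points $x_i$ and a probability vector $\nu$, we put $x_\nu=\sum_i\nu_ix_i$. A bar denotes an average over agents.

\section{Problem Formulation}
\subsection{The Optimization Problem}
A network of $n$ agents communicates at time $t$ over a directed graph with a doubly stochastic weight matrix $W_t$. Agent $i$ chooses $x_{i,t}\in X$ and has access to gradients of its own convex loss $f_{i,t}$. With $F_t=\sum_if_{i,t}$, the dynamic regret of agent $j$ is
\[
\textbf{Regret}_d^j(T)=\sum_{t=1}^T\Big(F_t(x_{j,t})-\min_{x\in X}F_t(x)\Big).
\]
As in \cite{source}, the variation of the problem is measured by
\begin{align*}
H_T&=\sum_{t<T}\max_{i,\,x\in X}|f_{i,t+1}(x)-f_{i,t}(x)|,\\
D_T&=\sum_{t<T}\max_{i,\,x\in X}\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|.
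\end{align*}

\subsection{Feasible Random Quantizer}
\begin{definition}\label{def}
A \emph{feasible quantizer} of $X$ with $N$ codewords, gain $\theta\in(0,1)$ and center $c\in X$ is a random map $\Q$ from $X$ to a set $\C\subseteq X$ with $|\C|\le N$ such that
\[
\E[\Q(x)]=\theta x+\delta c\quad\text{for all }x\in X,\qquad \delta:=1-\theta .
\]
\end{definition}

The output is sent with $\lceil\log_2N\rceil$ bits, and no shared randomness is needed. A quantizer with codebook $\C$ exists exactly when $P=\conv\C$ satisfies \eqref{sandwich}.

\begin{remark}\label{rescale}
The map $c+(\Q(x)-c)/\theta$ is unbiased. Definition \ref{def} therefore describes the usual rescaled unbiased compressor \cite{koloskova}, with the added requirement that its outputs lie in $X$.
\end{remark}

\subsection{Some Assumptions}
The quantization results use only the first assumption.
\begin{assumption}\label{a1}
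The set $X\subseteq\mathbb B_R^d$ is nonempty, convex and compact.
\end{assumption}
\begin{assumption}\label{a2}
On $X$, each $\nabla f_{i,t}$ is $G_X$-Lipschitz and has norm at most $L_X$.
\end{assumption}
\begin{assumption}\label{a3}
There are $\Gamma>0$ and $\sigma\in(0,1)$ such that $|[W_t\cdots W_s]_{ij}-1/n|\le\Gamma\sigma^{t-s}$ for all $i,j$ and $t\ge s$.
\end{assumption}

Assumption \ref{a3} holds for the jointly strongly connected networks of \cite{source}; see \cite{nedic}.

\section{Quantizer Design and Convergence Analysis}
\subsection{Main Quantization Results}
We begin with two lemmas, which are proved in the Appendix. The first shows how far a distribution must be concentrated in order to reduce a bilinear loss.

\begin{lemma}\label{key}
Let $x_1,\dots,x_m\in\R^k$, and let $g_1,\dots,g_m$ be affine functions with $g_i(x_i)=0$. Put
\[
\Psi(\nu)=\sum_i\nu_i\,g_i(x_\nu).
\]
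Let $\pi$ be a probability vector, let $\epsilon,\eta\in(0,1)$, and put $A=\frac{k+1}2\ln\frac1\epsilon$. Then there is a probability vector $\nu$ such that $\Psi(\nu)\le\epsilon\Psi(\pi)$ and every $h\in[0,1]^m$ with $\sum_i\nu_ih_i\ge\eta$ satisfies
\begin{equation}\label{transfer}
\sum_i\pi_ih_i\ge\exp\Big(-\big(\sqrt A+\sqrt{\ln(1/\eta)}\big)^2\Big).
\end{equation}
\end{lemma}

\begin{lemma}\label{net}
Let $Y\subseteq\R^k$ and $p\in(0,1]$. Consider a finite family of halfspaces, or a finite family of balls. Suppose that, for every probability distribution on the family, some point of $Y$ lies in members of total probability at least $p$. Then there is a set of $\mathcal O\big(\frac kp\ln\frac2p\big)$ points of $Y$ that meets every member.
\end{lemma}

\begin{remark}
Trading entropy for covariance, as in Lemma \ref{key}, is related to Eldan's measure decompositions \cite{eldan}. Here the quadratic form is indefinite, and the conclusion has to hold for messages of fixed length. The eigenvalue step resembles the classical spectral bounds for the chromatic number. The use of nets to select vertices follows \cite{naszodi}.
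\end{remark}

Throughout, let $B=\frac{d+2}2\ln\frac1\delta$. Both of our quantizers satisfy
\begin{equation}\label{rate}
\ln N\le B+C\big(\sqrt{B\ln d}+\ln d\big)
\end{equation}
with an absolute constant $C$.

\begin{theorem}\label{general}
Let Assumption \ref{a1} hold and let $\theta\in(0,1)$. Then $X$ has a feasible quantizer with gain $\theta$ that satisfies \eqref{rate} and
\begin{equation}\label{mse}
\E\|\Q(x)-x\|^2\le4\delta R^2\quad\text{for all }x\in X.
\end{equation}
\end{theorem}

\noindent{\em Proof.}
To control the second moment along with the mean, we work in dimension $k=d+1$ with the compact convex set
\[
Y=\conv\{(x,\|x\|^2):x\in X\}.
\]
A \emph{test} is an affine function $f$ with $\min_Yf=0$. We look for a point $c\in Y$ and codewords $v_1,\dots,v_N\in Y$ such that
\begin{equation}\label{goal}
\min_jf(v_j)\le\delta f(c)\quad\text{for every test }f.
\end{equation}

\emph{Step 1: one codeword.} Fix $\gamma>0$ and finitely many tests $f_1,\dots,f_m$. Choose $x_i\in Y$ with $f_i(x_i)=0$. The function
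\[
h_i(v,c)=\Big[1-\frac{f_i(v)}{\delta(f_i(c)+\gamma)}\Big]_+
\]
is continuous on $Y\times Y$ and takes values in $[0,1]$.

Given a probability vector $\pi$, put $c=x_\pi$ and $g_i=f_i/(f_i(c)+\gamma)$, so that $\Psi(\pi)\le1$. Apply Lemma \ref{key} with $\eta=1/(k+2)$ and $\epsilon=(1-\eta)\delta$. Then $A\le B+\frac12$ and
\[
\sum_i\nu_ih_i(x_\nu,c)\ge1-\Psi(\nu)/\delta\ge\eta .
\]
By \eqref{transfer}, every $\pi$ satisfies
\begin{equation}\label{one}
\max_{v\in Y}\sum_i\pi_ih_i(v,x_\pi)\ge p,
\end{equation}
where $\ln(1/p)=\big(\sqrt{B+1/2}+\sqrt{\ln(d+3)}\big)^2$.

\emph{Step 2: the center.} Consider the correspondence
\[
\pi\ \mapsto\ \arg\min_{\pi'}\ \max_{v\in Y}\sum_i\pi_i'\,h_i(v,x_\pi)
\]
on the probability simplex. The function being minimized is continuous in $(\pi,\pi')$ and convex in $\pi'$. The correspondence therefore has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\pi^*$. Put $c=x_{\pi^*}$. By \eqref{one} and the minimality of $\pi^*$,
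\[
\max_{v\in Y}\sum_i\pi_i'\,h_i(v,c)\ge p\quad\text{for every }\pi'.
\]

\emph{Step 3: the codebook.} If $h_i(v,c)>0$, then $v$ lies in the halfspace $\{f_i\le\delta(f_i(c)+\gamma)\}$. Lemma \ref{net} gives $N$ points of $Y$ that meet all these halfspaces. The number $N$ satisfies \eqref{rate} and depends neither on the tests nor on $\gamma$. Hence the closed subsets
\[
\big\{(c,v_1,\dots,v_N):\min_jf(v_j)\le\delta(f(c)+\gamma)\big\}
\]
of $Y^{N+1}$, indexed by $(f,\gamma)$, have the finite intersection property. By compactness they have a common point, which satisfies \eqref{goal}.

The minimum of a test $f$ over $\theta Y+\delta c$ equals $\delta f(c)$. By \eqref{goal} and the separation theorem,
\[
\theta Y+\delta c\subseteq\conv\{v_1,\dots,v_N\}.
\]

\emph{Step 4: the quantizer.} Write $c=(c_0,s)$. Every $(v,t)\in Y$ satisfies $v\in X$ and $\|v\|^2\le t\le R^2$. Given $x\in X$, draw a codeword with mean $\theta(x,\|x\|^2)+\delta c$, and let $\Q(x)$ consist of its first $d$ coordinates. Then
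\[
\E\Q(x)=\theta x+\delta c_0,\qquad\E\|\Q(x)\|^2\le\theta\|x\|^2+\delta s .
\]
It follows that
\[
\E\|\Q(x)-x\|^2\le\delta\big(s-2\ip{c_0}{x}+\|x\|^2\big)\le4\delta R^2 .
\]
This proves the theorem with center $c_0$. \hfill$\square$

\begin{remark}
For fixed $\theta$, Theorem \ref{general} gives a polytope satisfying \eqref{sandwich} with $(1-\theta)^{-d/2}e^{o(d)}$ vertices. No roundness of $X$ enters. The bound of \cite{nnr} remains better when $\delta$ is nearly exponentially small in $d$. For symmetric sets and small $\theta$, \cite{barvinok} needs fewer vertices if the variance is left unconstrained.
\end{remark}

For symmetric sets, the variance can be brought down to its optimal value.

\begin{theorem}\label{symmetric}
Let Assumption \ref{a1} hold with $X=-X$, and let $\theta\in(0,1)$. Then $X$ has a feasible quantizer with gain $\theta$ and center $0$ that satisfies \eqref{rate} and
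\begin{equation}\label{var}
\E\|\Q(x)-\theta x\|^2\le\theta\delta R^2\quad\text{for all }x\in X.
\end{equation}
\end{theorem}

\noindent{\em Proof.}
Take $R=1$. We may assume that $\theta\ge1/d$. Otherwise, multiply the quantizer of gain $1/d$ by $\theta d$; it has $\ln N=\mathcal O(\ln d)$.

\emph{Step 1: the tests.} By linear programming duality, a finite codebook $\C$ supports the required quantizer if, for all $x\in X$ and $y\in\R^d$,
\begin{equation}\label{dual}
\min_{v\in\C}\ \|v-\theta x\|^2-\ip{y}{v-\theta x}\le\theta\delta .
\end{equation}
With $a=\theta x+y/2$, the expression being minimized equals $\|v-a\|^2-\|\theta x-a\|^2$. For fixed $a$, it is largest when $\theta x$ is the projection of $a$ onto $\theta X$. It therefore suffices to consider pairs $(x,y)$ with $\ip{y}{x-v}\ge0$ for all $v\in X$. We call these pairs tests.

For a test, put $s=\ip yx\ge0$ and
\[
\ell(v)=\ip{y}{x-v}+\|v-\theta x\|^2 .
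\]
Then $\ell\ge0$ on $X$, and \eqref{dual} becomes
\begin{equation}\label{goal2}
\min_{v\in\C}\ell(v)\le\delta(s+\theta).
\end{equation}

\emph{Step 2: one codeword.} Let
\[
\eta=\frac1{8d^2},\qquad\tau=\theta+\frac\delta d,\qquad\kappa=\sqrt{\theta/\tau}.
\]
These parameters satisfy
\begin{equation}\label{slack}
\kappa\tau-\theta=\frac{\theta(\tau-\theta)}{\sqrt{\theta\tau}+\theta}\ge4\eta\delta .
\end{equation}
Fix $S>0$ and a distribution $\pi$ on finitely many tests with $s_i\le S$. Lift each $x_i$ to the unit vector $z_i=(x_i,\sqrt{1-\|x_i\|^2})$. Move half of the mass of each test to a mirror copy $(-x_i,-y_i)$ with lift $-z_i$. Call the new distribution $\pi'$, so that $z_{\pi'}=0$.

For $w=(v,t)\in\R^{d+1}$, define
\[
g_i(w)=\ip{y_i}{x_i-v}+(2\theta-\kappa)(1-\ip{z_i}{w}).
\]
Then $g_i(z_i)=0$ and $\Psi(\pi')\le S+2\theta-\kappa$. Apply Lemma \ref{key} to the points $z_i$ with $\epsilon=1-\tau$, for which $A\le B+2$. Put $v=\kappa x_\nu\in X$. Using $\|v-\theta x_i\|\le\|\kappa z_\nu-\theta z_i\|$, then $\kappa^2\tau=\theta$, and then \eqref{slack}, we obtain
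\begin{align*}
\sum_i\nu_i\ell_i(v)
&\le(1-\kappa)S+\kappa\Psi(\nu)+(\kappa-\theta)^2\\
&\le(1-\kappa\tau)S+\theta+\theta^2-2\theta\kappa\tau\\
&\le(1-4\eta)\delta(S+\theta).
\end{align*}
By Markov's inequality, tests of $\nu$-mass at least $\eta$ satisfy
\begin{equation}\label{ball}
\ell_i(v)\le(1-2\eta)\delta(S+\theta).
\end{equation}
By \eqref{transfer}, these tests have $\pi'$-mass at least $p$, where
\[
\ln(1/p)=\big(\sqrt{B+2}+\sqrt{\ln(1/\eta)}\big)^2 .
\]
Hence one of $v$ and $-v$ satisfies \eqref{ball} for tests of $\pi$-mass at least $p$.

\emph{Step 3: the codebook.} Each condition \eqref{ball} defines a ball. Lemma \ref{net} and the compactness argument of Theorem \ref{general} give a set $\C_S\subseteq X$ of size $\mathcal O(\frac dp\ln\frac2p)$ that contains a solution of \eqref{ball} for every test with $s\le S$.

Let $\C$ be the union of the sets $\C_S$ for $S=j\eta\theta$ with $1\le j\le\lceil1/(\eta^2\theta)\rceil$. There are $\mathcal O(d^5)$ such sets, so \eqref{rate} holds. A test with $s\le1/\eta$ has a value $S\in[s,s+\eta\theta]$ in this list. Thus
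\[
\min_{\C}\ell\le(1-2\eta)(1+\eta)\delta(s+\theta),
\]
which implies \eqref{goal2}.

If $s>1/\eta$, apply this bound to the test $(x,y/(\eta s))$, whose loss $\ell'$ satisfies $\ell\le\eta s\,\ell'$. We obtain
\[
\min_{\C}\ell\le(1-2\eta)(1+\eta)^2\delta s\le\delta s .
\]
So \eqref{goal2} holds for every test. \hfill$\square$

\begin{remark}
Put $\omega=\delta/\theta$. By Theorem \ref{symmetric}, $\Q/\theta$ is unbiased, has variance at most $\omega R^2$, and uses $\frac12\log_2(1+1/\omega)+o(1)$ bits per coordinate. This is the smallest rate possible for that variance on the ball, even with unrestricted codewords; see \cite{safaryan} and Theorem \ref{lower}(a). The new feature is that all codewords lie in $(1+\omega)X$, whatever the shape of the symmetric set $X$.
\end{remark}

\subsection{Algorithm FQ-DOPFO}
Algorithm \ref{alg} modifies the method of \cite{source} in two ways. States are sent through the quantizer of Theorem \ref{general} with $\delta=\alpha^2$, so no membership test or fallback is needed. The gradient tracker is also quantized, in a way that preserves its sum.

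Let $\Lambda=5+4n\Gamma/(1-\sigma)$. Let $\mathcal R$ round to the nearest point of an $\alpha L_X$-net of $\mathbb B^d_{\Lambda L_X}$. By the standard volume bound, this net can be chosen with at most $(1+2\Lambda/\alpha)^d$ points.

\begin{algorithm}[ht]
\caption{(FQ-DOPFO) Feasibly Quantized Distributed Online Projection-free Optimization}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\alpha\in(0,1)$, a common point $x_{i,1}\in X$, and $s_{i,0}=g_{i,0}=0$.
\FOR{$t=1,\dots,T$ and each agent $i$}
\STATE Play $x_{i,t}$ and broadcast $\Q(x_{i,t})$.
\STATE $\hat x_{i,t}=\sum_j[W_t]_{ij}\Q(x_{j,t})$, \ $g_{i,t}=\nabla f_{i,t}(\hat x_{i,t})$.
\STATE $y_{i,t}=s_{i,t-1}+g_{i,t}-g_{i,t-1}$. Broadcast $\mathcal R(y_{i,t})$.
\STATE $s_{i,t}=y_{i,t}-\mathcal R(y_{i,t})+\sum_j[W_t]_{ij}\mathcal R(y_{j,t})$.
\STATE Choose $v_{i,t}\in\arg\min_{v\in X}\ip{s_{i,t}}{v}$.
\STATE $x_{i,t+1}=\hat x_{i,t}+\alpha(v_{i,t}-\hat x_{i,t})$.
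\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Results}
\begin{theorem}\label{regret}
Under Assumptions \ref{a1}--\ref{a3}, all decisions of Algorithm \ref{alg} are feasible, and every agent $j$ satisfies
\[
\E[\textbf{Regret}_d^j(T)]=\mathcal O\Big(\alpha T+\frac{1+H_T}\alpha+D_T\Big).
\]
The constant depends only on $n,\Gamma,\sigma,R,L_X$ and $G_X$. A state message obeys \eqref{rate} with $B=(d+2)\ln(1/\alpha)$. A gradient message has at most $\lceil d\log_2(1+2\Lambda/\alpha)\rceil$ bits.
\end{theorem}

\noindent{\em Proof.}
We follow the outline of \cite{source}. Feasibility holds because every update is a convex combination of points of $X$. If $z_t=W_t(z_{t-1}+p_t)$ and $z_0=0$, Assumption \ref{a3} gives
\begin{equation}\label{mix}
\|z_{i,t}-\bar z_t\|\le\Gamma\sum_{l\le t}\sigma^{t-l}\sum_j\|p_{j,l}\| .
\end{equation}

Put $e_{i,t}=\Q(x_{i,t})-x_{i,t}$. Conditionally on the past, this error has mean $\alpha^2(c-x_{i,t})$ and second moment at most $4\alpha^2R^2$. Double stochasticity gives
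\begin{equation}\label{avg}
\bar x_{t+1}=\bar x_t+(1-\alpha)\bar e_t+\alpha(\bar v_t-\bar x_t).
\end{equation}
Apply \eqref{mix} to $\hat x_t$ after subtracting the common initial point. All perturbations have expected norm $\mathcal O(\alpha)$. Hence
\[
\E\|\hat x_{i,t}-\bar x_t\|,\quad\E\|x_{i,t}-\bar x_t\|,\quad\E\|\hat x_{i,t+1}-\hat x_{i,t}\|
\]
are all $\mathcal O(\alpha)$.

Next, put $r_{i,t}=\mathcal R(y_{i,t})-y_{i,t}$, $r_0=0$ and $w_t=s_t+r_t$. Then
\[
w_t=W_t(w_{t-1}+g_t-g_{t-1}+r_t-r_{t-1}),
\]
and $\bar w_t=\bar g_t+\bar r_t$. Suppose that all rounding errors before time $t$ are at most $\alpha L_X$. Then \eqref{mix} gives $\|y_{i,t}\|\le\Lambda L_X$, so the same bound holds at time $t$. By induction it always holds.

Let $G_t=\nabla F_t(\bar x_t)/n$. Using \eqref{mix} again, together with Assumption \ref{a2}, we obtain
\begin{equation}\label{track}
\sum_{t\le T}\E\|s_{i,t}-G_t\|=\mathcal O(1+\alpha T+D_T).
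\end{equation}

Finally, put $\Delta_t=(F_t(\bar x_t)-\min_XF_t)/n$. Convexity and the choice of $v_{i,t}$ imply that
\[
\ip{G_t}{v_{i,t}-\bar x_t}\le-\Delta_t+2R\|s_{i,t}-G_t\| .
\]
Both $\E\ip{G_t}{\bar e_t}$ and $\E\|\bar x_{t+1}-\bar x_t\|^2$ are $\mathcal O(\alpha^2)$. Smoothness and \eqref{avg} therefore give
\begin{align*}
\E\Delta_{t+1}\le{}&(1-\alpha)\E\Delta_t+\frac{2R\alpha}n\sum_i\E\|s_{i,t}-G_t\|\\
&+2\max_{i,x}|f_{i,t+1}(x)-f_{i,t}(x)|+\mathcal O(\alpha^2).
\end{align*}
Sum over $t$, divide by $\alpha$, and use \eqref{track}. Replacing $\bar x_t$ by $x_{j,t}$ adds $\mathcal O(\alpha T)$. The proof is complete. \hfill$\square$

\begin{remark}
If $H_T$ is known, the choice $\alpha=\min\{\frac12,\sqrt{(1+H_T)/T}\}$ gives the bound $\mathcal O(\sqrt{T(1+H_T)}+D_T)$ of \cite{source}. When $X$ contains a ball of radius $r$ about $c$, there is an elementary alternative to Theorem \ref{general}: round $\theta x+\delta c$ without bias and with error at most $\delta r$. This is easy to compute but needs about $d\log_2(R/(r\delta))$ bits. That is twice the leading term of \eqref{rate}, plus a term that grows as $X$ becomes thin.
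\end{remark}

\section{Worst-case Examples}
This section shows that the rates above leave little room for improvement. We use the following estimate. If $v\in\mathbb B_1^d$ and $u$ is a uniformly random unit vector, then
\begin{equation}\label{cap}
\Pr[\ip uv\ge\rho]\le\tfrac12(1-\rho^2)^{(d-1)/2},\qquad0<\rho<1 .
\end{equation}
Indeed, a cap of angular radius $\arcsin s$ has measure proportional to
\[
s^{d-1}\int_0^1w^{d-2}(1-s^2w^2)^{-1/2}\,dw,
\]
and the integral is largest at $s=1$.

\begin{theorem}\label{lower}
Let $\theta\in(0,1)$. In (b)--(d), the center is arbitrary.

(a) Let a random map send $\mathbb B_1^d$ to $N$ arbitrary points, have mean $\theta x$, and satisfy \eqref{var} with $R=1$. Then $N\ge\delta^{-d/2}$.

(b) Every feasible quantizer of $\mathbb B_1^d$ with gain $\theta$ has $N\ge(1-\theta^2)^{-(d-1)/2}$.

(c) There is a compact convex set in $\R^d$ on which every feasible quantizer with gain $\theta$ has $\ln N\ge\theta d/28-1/2$.

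(d) Consider a deterministic decoder that does not know $X$. It receives one of $N$ messages, makes at most $m$ linear-oracle calls, and returns a convex combination of the answers. Suppose that, for each symmetric convex $X$ with $\mathbb B^d_{\sqrt\theta}\subseteq X\subseteq\mathbb B^d_1$, some encoder makes it a feasible quantizer with gain $\theta$. Then $Nm\ge\delta^{-(d-1)/2}$.
\end{theorem}

\noindent{\em Proof.}
(a) We have $\E\|\Q(x)-x\|^2\le\theta\delta+\delta^2=\delta$. Thus balls of radius $\sqrt\delta$ about the codewords cover $\mathbb B_1^d$. Comparing volumes proves the claim.

(b) Half of the unit vectors $u$ satisfy $\ip uc\ge0$. For each of them, $\E\ip u{\Q(u)}\ge\theta$, so some codeword $v$ has $\ip uv\ge\theta$. Now apply \eqref{cap}.

(c) Let $k=\lceil3/\theta\rceil\le4/\theta$ and $s=\lfloor d/k\rfloor-1$. The claim is trivial if $s<2$. Otherwise, take
\[
X=\Big\{(t_j,z_j)_{j\le k}:z_j\in\R^s,\ \|z_j\|\le t_j,\ \sum_jt_j=1\Big\}.
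\]
Any center has $t_j\le1/k$ for some block $j$. For a unit vector $u\in\R^s$, let $x$ equal $(1,u)$ in that block and zero elsewhere. At $\theta x+\delta c$, the linear function $\ip u{z_j}-t_j/2$ is at least
\[
\theta/2-3\delta/(2k)>0 .
\]
Some codeword therefore has $t_j>0$ and $\ip u{z_j/t_j}>1/2$. This holds for every $u$, so \eqref{cap} gives $N\ge(4/3)^{(s-1)/2}$. Since $s-1\ge\theta d/4-3$, the claim follows.

(d) We hide a spike in a ball, a standard device in oracle lower bounds \cite{brieden}. Put $r=\sqrt\theta$ and run the decoder on $\mathbb B_r^d$ with every message. This produces at most $Nm$ queries $g$, which we normalize to unit length.

If $Nm<\delta^{-(d-1)/2}$, then \eqref{cap} gives a unit vector $u$ with $|\ip ug|<r$ for all these queries. On $X=\conv(\mathbb B_r^d\cup\{\pm u\})$, each query still has the unique answer $-rg$. Every output $v$ thus satisfies $|\ip uv|<r^2=\theta$. This contradicts $\E\Q(u)-\E\Q(-u)=2\theta u$. \hfill$\square$

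\begin{corollary}
Let $b(d,\theta)$ be the least number of bits that allows a feasible quantizer with gain $\theta$ on every compact convex subset of $\R^d$. For fixed $\theta$ and $d\to\infty$,
\begin{align*}
\frac{b(d,\theta)}d&\le\frac12\log_2\frac1{1-\theta}+o(1),\\
\frac{b(d,\theta)}d&\ge\max\Big\{\frac12\log_2\frac1{1-\theta^2},\ \frac{\theta}{28\ln2}\Big\}-o(1).
\end{align*}
The leading terms differ by less than half a bit and by at most an absolute constant factor. For symmetric sets under \eqref{var}, the worst-case rate is exactly $\frac12\log_2\frac1{1-\theta}+o(1)$.
\end{corollary}

\noindent{\em Proof.} Combine Theorems \ref{general}, \ref{symmetric} and \ref{lower}(a)--(c). \hfill$\square$

\begin{remark}
For small $\theta$, part (c) shows that general sets need order $\theta d$ bits, whereas the ball needs only order $\theta^2d$. Huang and Rudelson \cite{hr} proved a lower bound of the former order when the center is the barycenter; part (c) allows any center. By part (d), a decoder that builds its output from $e^{o(d)}$ oracle calls cannot beat the rate \eqref{rate}, even on symmetric sets and with no variance requirement.
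\end{remark}

\section{CONCLUSIONS}
This paper has studied the number of bits needed to quantize a point without leaving a convex set. A rate of $\frac12\log_2\frac1{1-\theta}$ bits per coordinate suffices asymptotically for every set. It is exactly optimal for symmetric sets under the variance constraint, and optimal within half a bit in general. These quantizers remove the real-valued fallback from distributed online projection-free optimization without changing the order of its dynamic regret. Two questions remain open: whether the half-bit gap can be closed, and whether the same rate can be attained with polynomially many linear-oracle calls in place of a stored codebook.

\appendix
\subsection{Proof of Lemma \ref{key}}
Discard the indices with $\pi_i=0$. If $\Psi(\pi)\le0$, then $\nu=\pi$ works, because the right side of \eqref{transfer} is at most $\eta$. Otherwise, rescale the functions $g_i$ so that $\Psi(\pi)=1$.

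Put $a=\sqrt{\ln(1/\eta)/A}$ and $\lambda=1+a$. Define the R\'enyi divergence
\[
D(\nu)=\frac1a\ln\sum_i\nu_i^\lambda\pi_i^{-a}.
\]
Fix $\beta>\lambda(k+1)/2$. Let $\nu$ minimize
\[
\mathcal F(\nu)=D(\nu)+\beta\ln\Psi(\nu)
\]
over the compact set of probability vectors with $\Psi(\nu)\ge\epsilon$. We claim that $\Psi(\nu)=\epsilon$.

Suppose instead that $\Psi(\nu)>\epsilon$, and restrict all indices to the support of $\nu$. Let $\rho$ be the probability vector proportional to $(\nu_i^\lambda\pi_i^{-a})_i$. Define the quadratic form
\[
q(\psi)=\frac1{\Psi(\nu)}\sum_{i,j}\nu_i\nu_j\,g_i(x_j)\,\psi_i\psi_j .
\]
Since the $g_i$ are affine, $q(\mathbf1)=1$.

For a vector $\phi$ with $\sum_i\nu_i\phi_i=0$, put
\[
e=\sum_i\rho_i\phi_i,\qquad u=\frac1{\Psi(\nu)}\sum_{i,j}\nu_i\nu_j\,g_i(x_j)(\phi_i+\phi_j).
\]
The perturbation $\nu_i(1+t\phi_i)$ is admissible for small $t$ of either sign. The coefficient of $t^2$ in $\mathcal F$ must therefore be nonnegative:
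\begin{equation}\label{second}
\frac\lambda2\sum_i\rho_i\phi_i^2-\frac{\lambda^2}{2a}e^2+\beta q(\phi)-\frac\beta2u^2\ge0 .
\end{equation}
Any vector can be written as $\psi=\phi+\mu\mathbf1$ with such a $\phi$. Then
\begin{align*}
q(\psi)&=q(\phi)+\mu u+\mu^2,\\
\sum_i\rho_i\psi_i^2&=\sum_i\rho_i\phi_i^2+2\mu e+\mu^2 .
\end{align*}
Using \eqref{second} and $\lambda\ge a$, we obtain
\begin{align}
&\frac\lambda2\sum_i\rho_i\psi_i^2+\beta q(\psi)\nonumber\\
&\quad\ge\frac\lambda2(e+\mu)^2+\frac\beta2(u+\mu)^2+\frac\beta2\mu^2\ge0 .\label{psd}
\end{align}

Let $M$ be the symmetric matrix of $q$ in the coordinates $\sqrt{\rho_i}\,\psi_i$. It has three properties.
\begin{enumerate}
\item Its trace is zero, because $g_i(x_i)=0$.
\item It has an eigenvalue of at least $1$, because $q(\mathbf1)=1=\sum_i\rho_i$.
\item It has at most $k+1$ negative eigenvalues. Indeed, $q$ vanishes on the subspace defined by $\sum_j\nu_j\psi_j=0$ and $\sum_j\nu_j\psi_jx_j=0$, whose codimension is at most $k+1$.
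\end{enumerate}
Hence $M$ has an eigenvalue of at most $-1/(k+1)$. By \eqref{psd}, this forces $\beta\le\lambda(k+1)/2$, a contradiction. The claim is proved.

Since $\mathcal F(\nu)\le\mathcal F(\pi)=0$, we get $D(\nu)\le\beta\ln(1/\epsilon)$. Let $\beta$ decrease to $\lambda(k+1)/2$ and pass to a convergent subsequence. The limit $\nu$ satisfies $\Psi(\nu)=\epsilon$ and $D(\nu)\le\lambda A$.

Finally, let $h\in[0,1]^m$ satisfy $\sum_i\nu_ih_i\ge\eta$. H\"older's inequality and $h_i^{\lambda/a}\le h_i$ give
\[
\eta\le\Big(e^{D(\nu)}\sum_i\pi_ih_i\Big)^{a/\lambda}.
\]
Therefore
\[
-\ln\sum_i\pi_ih_i\le(1+a)A+\Big(1+\frac1a\Big)\ln\frac1\eta .
\]
For our choice of $a$, this is \eqref{transfer}. \hfill$\square$

\subsection{Proof of Lemma \ref{net}}
The points of $Y$ have only finitely many membership patterns in the family. By the minimax theorem, there is a finitely supported distribution on $Y$ that gives each member probability at least $p$.

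We use the $\varepsilon$-net theorem \cite{hw,kpw} in the following form. For any distribution and any family of VC dimension at most $\kappa$, there are $\mathcal O(\frac\kappa p\ln\frac2p)$ points in the support that meet every member of probability at least $p$. Halfspaces and balls in $\R^k$ each have VC dimension $k+1$, so the lemma follows. \hfill$\square$

\end{document}
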